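# The Critical Stepsize Ratio of the Modified Subgradient Algorithm, for Feasible and Infeasible Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified subgradient algorithm with sharp Lagrangian and exact subproblems, for a lower semicontinuous objective and continuous equality constraints on a compact set. Burachik, Iusem and Melo proved primal convergence for feasible problems when the ratio $\gamma$ of the penalty stepsize to the multiplier stepsize exceeds one. We replace both hypotheses by a comparison of $\gamma$ with an explicit number $\gamma_*\in[0,\infty]$ that depends only on the constraints. Take a constant ratio and the bounded stepsizes of their first algorithm. If $\gamma>\gamma_*$, then for every objective the constraint violation tends to its least value $\delta$, and the objective values tend to their minimum over the points of least violation. If $\gamma<\gamma_*$, there is an objective for which this conclusion fails in every run. On every infeasible problem, the lower limit of the violations is at most $\frac12(1+\sqrt{1+1/\gamma})\,\delta$, and this bound is attained. For $\gamma>1$, a variant that resets the multiplier has the above convergence property whatever the value of $\gamma_*$.

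**Keywords.** Nonconvex optimization, sharp Lagrangian, modified subgradient algorithm, primal convergence, least constraint violation.

## 1 Introduction

Augmented Lagrangian duality associates with a nonconvex problem a concave maximization problem that, under mild assumptions, has the same optimal value [16, Chapter 11]. A subgradient method for this dual computes a minimizer of the Lagrangian at each iteration. The method is most useful when these minimizers approach the solutions of the original problem.

For the sharp Lagrangian, Gasimov [12] introduced a modified subgradient algorithm in which the penalty parameter receives a larger stepsize than the multiplier. We denote the ratio of the two stepsizes by $\gamma_k$. With his stepsize rule, primal convergence can fail [4]. Burachik, Iusem and Melo [5, Theorems 3.3 and 3.4] found a simple rule under which all primal accumulation points are solutions. Their result holds even without dual solutions, provided that $1<\inf\gamma_k\le\sup\gamma_k<\infty$. It was extended to inexact subproblems, more general Lagrangians and infinite dimensions in [6, 7]. Dolgopolik [11] gave a general convergence theorem for primal-dual methods. All these results assume that the problem is feasible.

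When feasibility is not known, the natural aim is to minimize the objective over the points of least constraint violation. For convex problems, the classical augmented Lagrangian method does so under suitable assumptions [8, 9, 1], and dual subgradient methods have been analyzed through averaged iterates [15]. For nonconvex problems, the methods in [2, 3, 10, 13] handle infeasibility by keeping the multipliers bounded or by resetting them. These results do not cover the algorithm of [5], whose multipliers may grow at the same linear rate as the penalty parameter.

We work in the setting of [5], with a compact ground set and exact subproblems, but we assume neither feasibility nor $\gamma_k>1$. We associate with the constraints a *critical ratio* $\gamma_*$ and prove the following for stepsizes with the lower bound used in [5].

* If the stepsizes are bounded and $\liminf\gamma_k>\gamma_*$, the algorithm solves the least violation problem (Theorem 3.1). For feasible problems $\gamma_*\le1$, and $\gamma_k\ge1$ suffices even with unbounded stepsizes. Together with Theorem 3.2, this contains Theorems 3.3 and 3.4 of [5].
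* The threshold is sharp for each given system of constraints. Below it, some objective prevents the violations and the objective values from both converging to their optimal values (Theorem 3.3).
* On every infeasible problem, bounded stepsizes and $\gamma_k\ge1$ give an accumulation point whose violation is at most $(1+\sqrt2)/2$ times the least one. Theorem 3.4 gives the best constant for each ratio.

Section 2 introduces the critical ratio and estimates it. Section 3 states the algorithm and proves the main results. In Section 4 we adapt a known resetting device, which removes the dependence on $\gamma_*$ when $\inf\gamma_k>1$.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, $\mathbb R_+=[0,\infty)$, $\operatorname{conv}$ denotes the convex hull, and $\operatorname{vol}$ is Lebesgue measure.

## 2 Preliminaries

Let $K\subset\mathbb R^n$ be nonempty and compact, $f:K\to\mathbb R$ lower semicontinuous (lsc), and $h:K\to\mathbb R^m$ continuous. The problem
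$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad h(x)=0\tag{P}$$
may be infeasible. Put
$$Z:=h(K),\qquad \delta:=\min_{z\in Z}\|z\|,\qquad H:=\max_{z\in Z}\|z\|,\qquad f_-:=\min_Kf .$$
The *least violation problem* is
$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad \|h(x)\|=\delta .\tag{LV}$$
It has a finite optimal value $f_*$ and a nonempty solution set $P_*$. It coincides with (P) when (P) is feasible, that is, when $\delta=0$.

For $(y,c)\in\mathbb R^m\times\mathbb R_+$, the sharp Lagrangian and the dual function are
$$L(x,y,c):=f(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad q(y,c):=\min_{x\in K}L(x,y,c).$$
The set $A(y,c)$ of minimizers is nonempty. Since $h$ is bounded, $q$ is Lipschitz continuous. Define
$$D_*:=\{(y,c)\in\mathbb R^m\times\mathbb R_+:\ P_*\subset A(y,c)\}.$$
If $\delta=0$, then $q\le f_*$ and $D_*=\{q=f_*\}$. In that case $\sup q=f_*$ [5, Section 2], so $D_*$ is the usual set of dual solutions.

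**Definition 2.1** *A sequence $\{x_k\}\subset K$ is* minimizing *if $\|h(x_k)\|\to\delta$ and $f(x_k)\to f_*$.*

Every accumulation point of a minimizing sequence lies in $P_*$, because $h$ is continuous and $f$ is lsc.

**Lemma 2.1** *For each $\varepsilon>0$ there is $M\ge0$ such that $f_*-f(x)\le\varepsilon+M(\|h(x)\|-\delta)$ on $K$. In particular, $\|h(x_k)\|\to\delta$ implies $\liminf f(x_k)\ge f_*$.*

*Proof.* The function $\|h\|-\delta$ is positive on the compact set $\{x\in K:f(x)\le f_*-\varepsilon\}$, so it is bounded away from zero there. Since $f_*-f\le f_*-f_-$, any sufficiently large $M$ works. □

Let $U$ be the set of limits of sequences $z_j/\|z_j\|$ with $z_j\in Z\setminus\{0\}$ and $\|z_j\|\to\delta$. If $\delta=0$, these are the unit tangent directions of $Z$ at the origin. If $\delta>0$, they are the directions of the points of $Z$ of least norm.

**Definition 2.2** *The* critical ratio *$\gamma_*$ is the least $\gamma\ge0$ such that*
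$$\delta-\langle u,z\rangle\le\gamma\,(\|z\|-\delta)\qquad\text{for all }u\in U,\ z\in Z.\tag{2.1}$$
*If there is no such $\gamma$, we set $\gamma_*=\infty$.*

Thus (2.1) holds exactly when $\gamma\ge\gamma_*$, and $\gamma_*$ does not depend on $f$. For $\delta>0$ and $\gamma>1$, condition (2.1) says that $Z$ misses the interior of an ellipsoid of revolution with a focus at the origin, eccentricity $1/\gamma$ and nearest vertex $\delta u$.

**Lemma 2.2** *Let $\delta>0$ and $\gamma\in\mathbb R_+$. Then $\gamma\ge\gamma_*$ if and only if some $w\in Z$ satisfies*
$$\langle w,w-z\rangle\le\gamma\|w\|(\|z\|-\|w\|)\qquad\text{for all }z\in Z.\tag{2.2}$$
*Such a $w$ is the only point of $Z$ of norm $\delta$, and there is $C>0$ with*
$$\|z-w\|^2\le C(\|z\|-\delta)\qquad\text{for all }z\in Z.\tag{2.3}$$

*Proof.* If (2.1) holds, take $w\in Z$ of norm $\delta$ and $u=w/\delta$ to obtain (2.2).

Conversely, assume (2.2). By the Cauchy–Schwarz inequality, its left side is at least $-\|w\|(\|z\|-\|w\|)$. Hence $\|z\|\ge\|w\|$ on $Z$, that is, $\|w\|=\delta$. Moreover,
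$$\|z-w\|^2=\|z\|^2-\delta^2+2\langle w,w-z\rangle\le(H+\delta+2\gamma\delta)(\|z\|-\delta).$$
This proves (2.3) and the uniqueness of $w$. Therefore $U=\{w/\delta\}$, and (2.1) follows from (2.2). □

**Proposition 2.1**

(i) *If $\delta=0$, then $\gamma_*\le1$, with equality if $0\in\operatorname{int}Z$. If $\delta=0$ and $Z$ is finite or contained in $\mathbb R^m_+$, then $\gamma_*=0$.*

(ii) *If $\delta>0$, then $\gamma_*=0$ if and only if $\operatorname{dist}(0,\operatorname{conv}Z)=\delta$. This holds if $K$ is convex and each component of $h$ is either affine, or convex and nonnegative.*

(iii) *Let $B\supset Z$ be compact and convex, and let $\gamma>1$. There is a compact set $\Gamma\subset B$ with $\operatorname{vol}\Gamma\ge(1-1/\gamma)^m\operatorname{vol}B$ such that $h-b$ has critical ratio at most $\gamma$ for every $b\in\Gamma$.*

*Proof.* (i) For $\delta=0$, condition (2.1) reads $-\langle u,z\rangle\le\gamma\|z\|$. All the assertions follow, since $U=\emptyset$ when $Z$ is finite.

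(ii) With $\gamma=0$, condition (2.2) says that $w$ is the projection of the origin onto $\operatorname{conv}Z$. This gives the equivalence. Under the convexity assumptions, componentwise comparison yields $\|\sum\lambda_jh(x_j)\|\ge\|h(\sum\lambda_jx_j)\|\ge\delta$ for every convex combination.

(iii) We use the familiar device of contracting a set towards nearest points. Put $\lambda=1-1/\gamma$. Let $\Gamma$ consist of all points $b=a+\lambda(p-a)$, where $p\in B$ and $a$ is a point of $Z$ nearest to $p$. This is a compact subset of $B$.

For two such triples we have $\langle a-a',p-p'\rangle\ge0$, and so $\langle b-b',p-p'\rangle\ge\lambda\|p-p'\|^2$. Thus $b\mapsto p$ is a well-defined map of $\Gamma$ onto $B$ with Lipschitz constant $1/\lambda$. The volume bound follows.

Now take $b\in\Gamma$. If $p=a$, then $b\in Z$ and (i) applies. Otherwise, translate so that $b=0$, and write $w=a\neq0$. Then $p=-\tau w$ with $\tau=1/(\gamma-1)$, and $\|z+\tau w\|\ge(1+\tau)\|w\|$ for all $z\in Z$. Put $r=\|w\|$ and $t=\|z\|$. The triangle inequality gives $t\ge r$. Squaring, and separately using the Cauchy–Schwarz inequality, we get
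$$\langle w,w-z\rangle\le\frac{(t-r)(t+r)}{2\tau},\qquad \langle w,w-z\rangle\le r(t+r).$$
If $t-r\le2\tau r$, the first bound is at most $\gamma r(t-r)$. Otherwise the second one is. Hence (2.2) holds. □

## 3 Algorithm 1

The following is the iteration MSG-1 of [5], with a wider range of parameters.

**Step 0.** Take $(y_0,c_0)\in\mathbb R^m\times\mathbb R_+$ and $\eta>0$, and put $k=0$.

**Step 1 (Subproblem).** Compute $x_k\in A(y_k,c_k)$. Terminate if $h(x_k)=0$.

**Step 2 (Dual update).** Select $s_k\ge\min\{\eta,\|h(x_k)\|\}$ and $\gamma_k>0$, and put
$$y_{k+1}=y_k-s_kh(x_k),\qquad c_{k+1}=c_k+\gamma_ks_k\|h(x_k)\|.$$
Increase $k$ by one and return to Step 1.

In the notation of [5], $\gamma_k=1+\alpha_k$. The stepsizes of MSG-1 are bounded, although the analysis in [5] also admits certain larger ones.

If the algorithm terminates at iteration $k$, then $\delta=0$ and $f(x_k)=q(y_k,c_k)\le f_*$. Hence $x_k\in P_*$ and $(y_k,c_k)\in D_*$.

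### 3.1 Convergence results

Unless termination is mentioned, we consider infinite runs. We write
$$f_k=f(x_k),\quad h_k=h(x_k),\quad q_k=q(y_k,c_k),\quad e_k=\|h_k\|-\delta,\quad S_k=\sum_{j<k}s_j,$$
$$\beta=\sup_k s_k,\qquad \gamma^-=\liminf\gamma_k,\qquad\gamma^+=\limsup\gamma_k .$$
If $\delta>0$, then $s_k\ge\sigma:=\min\{\eta,\delta\}>0$, so $S_k\ge\sigma k$. We prove convergence under either of two hypotheses:

**(H1)** $\beta<\infty$ and $\gamma^->\gamma_*$.

**(H2)** $\delta=0$ and $\gamma_k\ge1$ for all $k$.

Under each of them $Z$ has a unique point $w$ of norm $\delta$. This is trivial if $\delta=0$, and follows from Lemma 2.2 otherwise.

For a given $\gamma>0$, put $g(z)=(z,\sqrt\gamma\,\|z\|)\in\mathbb R^{m+1}$ and $g_k=g(h_k)$. The first estimate refines [5, Lemma 3.1] by retaining the angles between the residuals.

**Lemma 3.1** *If $\gamma_j\ge\gamma>0$ for all $j\ge i$, then*
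$$q_k\ge L(x_k,y_i,c_i)+\sum_{j=i}^{k-1}s_j\langle g_j,g_k\rangle\qquad(k\ge i).\tag{3.1}$$

*Proof.* By Step 2, $q_k-L(x_k,y_i,c_i)=\sum_{j=i}^{k-1}s_j\big(\langle h_j,h_k\rangle+\gamma_j\|h_j\|\|h_k\|\big)$. □

The second estimate concerns infeasible problems. It shows that above the critical ratio the penalty term absorbs the linear drift of the multipliers.

**Lemma 3.2** *Assume* (H1) *and $\delta>0$. Put $d_k=h_k-w$ and $v_k=y_k+S_kw$. Then $v_{k+1}=v_k-s_kd_k$, and there is $\theta>0$ such that, for large $k$,*
$$f_k-\langle v_k,d_k\rangle+\theta S_ke_k\ \le\ q_k+\langle y_k,w\rangle-c_k\delta\ \le\ f_*.\tag{3.2}$$

*Proof.* The recursion follows from Step 2. Each $x_*\in P_*$ satisfies $h(x_*)=w$, so the second inequality is $q_k\le L(x_*,y_k,c_k)$. The middle expression equals
$$f_k-\langle v_k,d_k\rangle+S_k\langle w,d_k\rangle+c_ke_k .$$
By (2.2), $\langle w,d_k\rangle\ge-\gamma_*\delta e_k$. Also $c_k\ge\delta\sum_{j<k}\gamma_js_j$, so $\liminf c_k/S_k\ge\gamma^-\delta>\gamma_*\delta$. Hence $c_k-\gamma_*\delta S_k\ge\theta S_k$ for some $\theta>0$ and all large $k$. □

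We can now prove the main theorem.

**Theorem 3.1** *Assume* (H1) *or* (H2). *Then:*

(i) *$h(x_k)\to w$ and $f(x_k)\to f_*$. In particular, every accumulation point of $\{x_k\}$ solves* (LV).

(ii) *$q_k+\langle y_k,w\rangle-c_k\delta\to f_*$. For $\delta=0$ this says that $q_k\to f_*$.*

(iii) *If $\delta>0$, then $\|h(x_k)\|-\delta=o(1/k)$ and $\|h(x_k)-w\|=o(1/\sqrt k)$.*

*Proof.* **Case $\delta=0$.** Under (H1), fix $\gamma\in(\gamma_*,\gamma^-)$ and $i$ such that $\gamma_j\ge\gamma$ for $j\ge i$. Under (H2), take $\gamma=1$ and $i=0$. There is $\varepsilon_0>0$ such that
$$\langle g(z'),g(z)\rangle\ge0\qquad\text{for all }z,z'\in Z\text{ with }\|z'\|<\varepsilon_0.\tag{3.3}$$
Under (H2) this is the Cauchy–Schwarz inequality. If it failed under (H1), there would be nonzero $z_j,z_j'\in Z$ with $z_j'\to0$ and $\langle z'_j,z_j\rangle<-\gamma\|z_j'\|\|z_j\|$. Along a subsequence, $z_j'/\|z_j'\|\to u\in U$. Then $\langle u,z_j\rangle<-\gamma_*\|z_j\|$ for large $j$ in that subsequence, contrary to (2.1).

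Fix $\varepsilon\in(0,\varepsilon_0)$ and let $J=\{k\ge i:\|h_k\|\ge\varepsilon\}$. By (3.3), the terms of (3.1) with $j\notin J$ are nonnegative. Since $q_k\le f_*$ and $L(x_k,y_i,c_i)\ge q_i$, we obtain
$$\sum_{j\in J,\ j<k}s_j\langle g_j,g_k\rangle\le\Delta:=f_*-q_i\qquad(k\in J).\tag{3.4}$$
Suppose that $J$ is infinite, and note that $s_j\ge\min\{\eta,\varepsilon\}$ on $J$.

Under (H2), all terms in (3.4) are nonnegative. The sequence $\{g_j\}_{j\in J}$ has a nonzero accumulation point. Hence, on some infinite subset of $J$, all products $\langle g_j,g_k\rangle$ exceed a positive constant. This contradicts (3.4).

Under (H1), we argue as in Novikoff's proof of the perceptron theorem [14]. Let $J_N=J\cap[0,N]$ and $t_N=\sum_{j\in J_N}s_j$, so that $t_N\to\infty$. Then
$$\gamma\varepsilon^2t_N^2\le\Big\|\sum_{j\in J_N}s_jg_j\Big\|^2\le\big(2\Delta+\beta(1+\gamma)H^2\big)t_N .$$
The first inequality uses only the last coordinate. The second follows by expanding the square and applying (3.4). This is again a contradiction.

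Thus $J$ is finite for every small $\varepsilon$, and $h_k\to0$. Increase $i$ so that $\|h_j\|<\varepsilon_0$ for all $j\ge i$. Then (3.1) and (3.3) give $L(x_k,y_i,c_i)\le q_k\le f_*$. We have $L(x_k,y_i,c_i)-f_k\to0$, and $\liminf f_k\ge f_*$ by Lemma 2.1. Hence both $f_k$ and $q_k$ tend to $f_*$.

**Case $\delta>0$.** By (2.3), $\|d_k\|^2\le Ce_k$. For large $k$, Lemma 3.2 therefore gives
$$\begin{aligned}\|v_{k+1}\|^2&=\|v_k\|^2-2s_k\langle v_k,d_k\rangle+s_k^2\|d_k\|^2\\&\le\|v_k\|^2+2s_k(f_*-f_k)-s_k(2\theta S_k-C\beta)e_k\\&\le\|v_k\|^2+2s_k(f_*-f_k).\end{aligned}\tag{3.5}$$
Moreover,
$$|\langle v_k,d_k\rangle|\le\|v_k\|\sqrt{Ce_k}\le\frac\theta2S_ke_k+\frac{C\|v_k\|^2}{2\theta S_k}.\tag{3.6}$$
Inserting this in (3.2), we get
$$f_k-f_*+\frac\theta2S_ke_k\le\frac{C\|v_k\|^2}{2\theta S_k}.\tag{3.7}$$

We use (3.5) and (3.7) twice. First, $f_k\ge f_-$ and (3.5) imply $\|v_k\|^2=O(S_k)$. By (3.7), $S_ke_k$ is bounded. Thus $e_k\to0$, and Lemma 2.1 gives $\liminf f_k\ge f_*$.

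With this information, (3.5) implies $\|v_k\|^2=o(S_k)$. The right side of (3.7) now tends to zero, so $f_k\to f_*$ and $S_ke_k\to0$. Together with (2.3) and $S_k\ge\sigma k$, this proves (i) and (iii). Finally, $\langle v_k,d_k\rangle\to0$ by (3.6), and (ii) follows from (3.2). □

Combining Theorem 3.1 with Proposition 2.1 gives the following cases. The objective is an arbitrary lsc function in each of them.

**Corollary 3.1** *Let the stepsizes be bounded. Algorithm 1 terminates at a solution or generates a minimizing sequence in each of these situations:*

(a) *$K$ is convex, each component of $h$ is either affine or convex and nonnegative, and $\gamma_k\ge1$ for all $k$.*

(b) *$\delta=0$, the set $Z$ is finite or contained in $\mathbb R_+^m$, and $\gamma^->0$.*

(c) *$\gamma^->\gamma>1$, and $h$ is replaced by $h-b$, with $b$ in the set $\Gamma$ of Proposition* 2.1(iii).

Feasibility is not required in (a) and (c). Case (b) includes all feasible systems of continuous inequalities written by means of positive parts.

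Next we consider the dual sequence.

**Theorem 3.2** *Assume* (H1) *or* (H2).

(i) *Let $\delta=0$. If $D_*\ne\emptyset$, then $\{(y_k,c_k)\}$ converges to a point of $D_*$. If $D_*=\emptyset$, this sequence has no accumulation point.*

(ii) *Let $\delta>0$ and $D_*\neq\emptyset$. Then $\{y_k+S_kw\}$ is bounded, and*
$$\|h(x_k)\|-\delta=O(1/k^2),\qquad\|h(x_k)-w\|=O(1/k),\qquad|f(x_k)-f_*|=O(1/k).$$

*Proof.* (i) Since $q_k\to f_*$ and $q$ is continuous, every accumulation point of the dual sequence is in $D_*$. It remains to prove convergence when some $(\bar y,\bar c)\in D_*$ exists.

Take $\gamma$ and the final value of $i$ from the case $\delta=0$ above. We have $q_k\le f_*\le L(x_k,\bar y,\bar c)$. Hence (3.1) gives
$$\sum_{j=i}^{k-1}s_j\langle g_j,g_k\rangle\le R\|h_k\|,\qquad R:=\|\bar y-y_i\|+\bar c,$$
and all the terms are nonnegative by (3.3). If $h_j$ and $h_k$ lie in the same closed orthant $O$, then $\langle g_j,g_k\rangle\ge\gamma\|h_j\|\|h_k\|$. Therefore
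$$\sum_{i\le j<k,\ h_j\in O}s_j\|h_j\|\le R/\gamma\qquad\text{whenever }h_k\in O .$$
So each of the $2^m$ orthants makes a finite contribution to $\sum s_j\|h_j\|$, and $\{y_k\}$ converges. Dividing $q_k\le L(x_k,\bar y,\bar c)$ by $\|h_k\|$ gives $c_k\le\bar c+\|y_k-\bar y\|$, as in [5, Lemma 3.2]. Thus the increasing sequence $\{c_k\}$ converges too.

(ii) For $(\bar y,\bar c)\in D_*$, the definition of $D_*$ and (3.2) give, for large $k$,
$$\langle\bar y,d_k\rangle-\bar ce_k\le f_k-f_*\le\langle v_k,d_k\rangle-\theta S_ke_k .\tag{3.8}$$
Hence $\frac\theta2S_ke_k\le\langle v_k-\bar y,d_k\rangle$ for large $k$. It follows that, eventually,
$$\|v_{k+1}-\bar y\|^2\le\|v_k-\bar y\|^2-s_k(\theta S_k-C\beta)e_k\le\|v_k-\bar y\|^2 .$$
So $\{v_k\}$ is bounded. Now $\frac\theta2S_ke_k\le\|v_k-\bar y\|\sqrt{Ce_k}$ yields $e_k=O(1/k^2)$. The other two estimates follow from (2.3) and (3.8). □

The next theorem shows that $\gamma_*$ cannot be replaced by a smaller number in (H1), for any system of constraints.

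**Theorem 3.3** *Let $K$ and $h$ be given.*

(i) *If $\delta>0$, then for every $f$ and every run with $\gamma^+<\gamma_*$, the sequence $\{h(x_k)\}$ has no limit.*

(ii) *Let $\delta\ge0$ and $0<\gamma<\gamma_*$. There is an lsc objective for which no run terminates and no run with $\gamma^+\le\gamma$ generates a minimizing sequence. If $\delta>0$, it can be chosen continuous and such that each of the latter runs has an accumulation point outside $P_*$.*

*Proof.* (i) Suppose that $h_k\to v\in Z$. Then $-y_k/S_k\to v$. Along a subsequence, $c_k/S_k\to\gamma'\|v\|$ for some $\gamma'\in[0,\gamma^+]$. For each $x\in K$,
$$f_--\langle y_k,h_k\rangle+c_k\|h_k\|\le f(x)-\langle y_k,h(x)\rangle+c_k\|h(x)\|.$$
Dividing by $S_k$ and passing to the limit gives (2.2) for $v$ and $\gamma'$. By Lemma 2.2, $\gamma_*\le\gamma'\le\gamma^+$, a contradiction.

(ii) If $\delta>0$, take $w\in Z$ of norm $\delta$ and $f=\|h-w\|$. Then $h=w$ on $P_*$. If all accumulation points of $\{x_k\}$ were in $P_*$, we would have $h_k\to w$, contrary to (i).

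Let $\delta=0$. Since $\gamma<\gamma_*$, there are $u\in U$ and $\bar x\in K$ with
$$\langle u,h(\bar x)\rangle+\gamma\|h(\bar x)\|<0.\tag{3.9}$$
Choose $z_j\in Z\setminus\{0\}$ with $z_j\to0$ and $z_j/\|z_j\|\to u$. The set $F=\{0,z_1,z_2,\dots\}$ is closed. Define $f(x)=-\sqrt{\|h(x)\|}$ if $h(x)\in F$, and $f(x)=1$ otherwise. This function is lsc and $f_*=0$. For each $(y,c)$ and large $j$,
$$q(y,c)\le-\sqrt{\|z_j\|}+(\|y\|+c)\|z_j\|<0 .$$
Thus $D_*=\emptyset$, and no run terminates.

Suppose that a run with $\gamma^+\le\gamma$ generates a minimizing sequence. Then $h_k\to0$, and $h_k\in F\setminus\{0\}$ for large $k$. Hence $h_k/\|h_k\|\to u$. Put $T_k=\sum_{j<k}s_j\|h_j\|$. If $\{T_k\}$ were bounded, the dual sequence would converge and $q_k$ would tend to $0$. This is impossible, because $q$ is continuous and negative.

Therefore $T_k\to\infty$, $-y_k/T_k\to u$ and $\limsup c_k/T_k\le\gamma$. By (3.9), $q_k\le L(\bar x,y_k,c_k)\to-\infty$. On the other hand, $-\langle y_k,h_k\rangle\ge0$ for large $k$, so $q_k\ge f_k\to0$. This contradiction completes the proof. □

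For $\delta=0$, Theorem 3.3 asserts only that the sequence is not minimizing. In the following example, every constant ratio below one produces an infeasible accumulation point.

**Example 3.1** Let $K=[-1,1]$, $h(x)=x$, $f(x)=-\sqrt{\max\{x,0\}}$ and $\gamma_k\equiv\gamma<1$. Here $q<0$ everywhere and $L(\cdot,y,c)$ is linear on $[-1,0]$. So either $x_k=-1$ or $x_k>0$.

Suppose that $x_k>0$ for all large $k$, and define $T_k$ as above. If $\{T_k\}$ were bounded, the lower bound on $s_k$ would give $x_k\to0$, and $q$ would vanish at the limit of the dual sequence. Thus $T_k\to\infty$, and
$$L(-1,y_k,c_k)=-(1-\gamma)T_k+O(1)\to-\infty,$$
whereas $L(x_k,y_k,c_k)\ge-1$ for large $k$. This is a contradiction. Hence $x_k=-1$ infinitely often.

**Example 3.2** The exponents in Theorem 3.1(iii) cannot be increased. Take $K=[0,1]$, $h(x)=(1,x)$ and $f(x)=-x^\nu$ with $0<\nu<1$, so that $\gamma_*=0$. Let $s_k=1$, $\gamma_k\equiv\gamma>0$ and $(y_0,c_0)=0$. Then $x_k>0$, $x_k\to0$ and $c_k=O(k)$. For large $k$, stationarity gives
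$$\nu x_k^{\nu-1}\le\sum_{j<k}x_j+c_kx_k .$$
If $x_k=O(k^{-p})$ with $0<p<1$, then $p(1-\nu)\le1-p$, that is, $p\le1/(2-\nu)$. Here $\|h_k-w\|=x_k$ and $e_k\sim x_k^2/2$, and $\nu$ can be arbitrarily small.

### 3.2 Infeasible problems with an arbitrary ratio

Even below the critical ratio, the iterates determine the least violation up to a universal factor. Put
$$\kappa(\gamma)=\tfrac12\Big(1+\sqrt{1+1/\gamma}\Big),\qquad\kappa(\infty)=1 .$$
For finite $\gamma>0$, this is the positive root of $\gamma\kappa(\kappa-1)=1/4$.

**Theorem 3.4** *Let $\delta>0$, $\beta<\infty$ and $\gamma^->0$. Put $\ell=\limsup q_k/(c_k+\|y_k\|)$. Then*
$$\ell\le\delta\le\liminf\|h(x_k)\|\le\kappa(\gamma^-)\,\ell\le\kappa(\gamma^-)\,\delta.\tag{3.10}$$
*If $\gamma^->1$, then also*
$$\limsup\|h(x_k)\|\le\frac{1+1/\gamma^-}{1-1/\gamma^-}\,\delta.\tag{3.11}$$
*For each constant ratio in the respective range, the factors in* (3.10) *and* (3.11) *are the best possible. For a constant ratio $\gamma\le1$, no factor independent of the problem bounds $\limsup\|h(x_k)\|/\delta$.*

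*Proof.* Comparison with a point of $P_*$ gives
$$f_-+(c_k-\|y_k\|)\|h_k\|\le q_k\le f_*+(c_k+\|y_k\|)\delta .$$
By Step 2, $c_k\to\infty$ and $\limsup\|y_k\|/c_k\le1/\gamma^-$. These facts imply $\ell\le\delta$ and (3.11).

It remains to prove the third inequality in (3.10). Suppose that it fails. Since $\liminf\|h_k\|>0$, we can choose $\gamma\in(0,\gamma^-)$, $\lambda>\max\{\ell,0\}$ and $\mu$ such that
$$\kappa(\gamma)\lambda<\mu<\liminf\|h_k\|.$$
Then $\mu>\lambda$ and $\varepsilon:=\gamma\mu(\mu-\lambda)-\lambda^2/4>0$. For large $k$ we have $\|h_k\|\ge\mu$, $c_k\ge\gamma\mu S_k$ and $q_k\le\lambda(c_k+\|y_k\|)$. Consequently,
$$\begin{aligned}-\langle y_k,h_k\rangle=q_k-f_k-c_k\|h_k\|&\le\lambda\|y_k\|-\gamma\mu(\mu-\lambda)S_k-f_-\\&\le\frac{\|y_k\|^2}{S_k}-\varepsilon S_k-f_- ,\end{aligned}$$
where we used $\lambda\|y_k\|\le\|y_k\|^2/S_k+\lambda^2S_k/4$. For large $k$, this gives
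$$\begin{aligned}\|y_{k+1}\|^2&\le\Big(1+\frac{2s_k}{S_k}\Big)\|y_k\|^2-s_k(2\varepsilon S_k+2f_--\beta H^2)\\&\le\frac{S_{k+1}^2}{S_k^2}\|y_k\|^2-\varepsilon s_kS_k .\end{aligned}$$
Eventually $S_{k+1}\le2S_k$, and always $s_k/S_k\ge\sigma/(\beta k)$. Hence, for large $k$,
$$\frac{\|y_{k+1}\|^2}{S_{k+1}^2}\le\frac{\|y_k\|^2}{S_k^2}-\frac{\varepsilon\sigma}{4\beta k}.$$
This is impossible, since the harmonic series diverges.

For sharpness, let $\gamma_k\equiv\gamma$ and $\kappa=\kappa(\gamma)$. Take $K=\{w,a^+,a^-\}\subset\mathbb R^2$ and $h(x)=x$, where
$$w=(1,0),\qquad a^\pm=\Big(\tfrac12,\pm\sqrt{\kappa^2-\tfrac14}\Big),\qquad f(w)=1,\qquad f(a^\pm)=0 .$$
Start from $(y_0,c_0)=0$. If $x_j\ne w$ for all $j<k$, then $c_k=\gamma\kappa S_k$ and the first coordinate of $-y_k$ is $S_k/2$. Therefore
$$\min_\pm L(a^\pm,y_k,c_k)\le\big(\tfrac14+\gamma\kappa^2\big)S_k=\big(\tfrac12+\gamma\kappa\big)S_k=L(w,y_k,c_k)-1 .$$
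By induction, $\|h_k\|=\kappa$ for all $k$, while $\delta=1$.

Finally, take $K=\{1,-a\}$ with $a>1$, and $h(x)=x$. Then $\delta=1$ and $\gamma_*=(a+1)/(a-1)$. By Theorem 3.3(i), $\|h_k\|=a$ infinitely often whenever $(\gamma-1)a<\gamma+1$. This proves the remaining assertions. □

For a constant ratio, the dual sequence has a limiting direction, and convergence in the mean admits an exact criterion that includes the case $\gamma=\gamma_*$. Part (i) below is analogous to results of [15] on scaled dual iterates for inconsistent convex programs.

**Proposition 3.1** *Let $\delta>0$, $\beta<\infty$ and $\gamma_k\equiv\gamma>0$. Let $g_*=(p,\sqrt\gamma\rho)$ be the point of least norm in $\operatorname{conv}g(Z)$.*

(i) *We have $y_k=-S_kp+O(\sqrt k)$ and $c_k=\gamma\rho S_k+O(\sqrt k)$. Every accumulation point $z$ of $\{h_k\}$ satisfies $\langle p,z\rangle+\gamma\rho\|z\|=\|p\|^2+\gamma\rho^2$.*

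(ii) *There is $w\in Z$ with $\frac1N\sum_{k<N}\|h_k-w\|\to0$ if and only if $\gamma\ge\gamma_*$. In that case $\|w\|=\delta$ and $\frac1N\sum_{k<N}|f_k-f_*|\to0$.*

*Proof.* (i) Put $\omega_k=(-y_k,c_k/\sqrt\gamma)$. Then $L(x,y_k,c_k)=f(x)+\langle\omega_k,g(h(x))\rangle$ and $\omega_{k+1}=\omega_k+s_kg_k$. Within $\operatorname{conv}g(Z)$, the point $g_*$ is characterized by
$$\langle g_*,g(z)-g_*\rangle\ge0\qquad(z\in Z).\tag{3.12}$$
Write $g_*=\sum\lambda_jg(h(\xi_j))$ as a finite convex combination with $\xi_j\in K$. Put $\bar f=\sum\lambda_jf(\xi_j)$ and $\zeta_k=\omega_k-S_kg_*$. Averaging the inequalities $q_k\le L(\xi_j,y_k,c_k)$ gives
$$\langle\zeta_k,g_k-g_*\rangle+S_k\langle g_*,g_k-g_*\rangle\le\bar f-f_k .\tag{3.13}$$
Since $\zeta_{k+1}=\zeta_k+s_k(g_k-g_*)$, relations (3.12) and (3.13) imply
$$\|\zeta_N\|^2\le\|\zeta_0\|^2+2\sum_{k<N}s_k(\bar f-f_k)+\sum_{k<N}s_k^2\|g_k-g_*\|^2 .\tag{3.14}$$
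Thus $\|\zeta_N\|=O(\sqrt N)$. Returning to (3.13), we obtain $0\le\langle g_*,g_k-g_*\rangle=O(1/\sqrt k)$. This proves (i).

(ii) If $\frac1N\sum_{k<N}\|h_k-w\|\to0$, then $\omega_N/S_N\to g(w)$, so $g_*=g(w)$ by (i). Now (3.12) is (2.2). Lemma 2.2 gives $\gamma\ge\gamma_*$ and $\|w\|=\delta$.

Conversely, let $\gamma\ge\gamma_*$ and take $w$ from Lemma 2.2. Then $g_*=g(w)$, and we can represent it by a single point of $P_*$, so that $\bar f=f_*$. Put $E_N=\sum_{k<N}s_ke_k$. The last coordinate of $\zeta_N$ is at least $\sqrt\gamma E_N$. By (2.3), $\|g_k-g_*\|^2\le(C+\gamma H)e_k$. Hence (3.14) gives
$$\gamma E_N^2-\beta(C+\gamma H)E_N+2\sum_{k<N}s_k(f_k-f_*)\le\|\zeta_0\|^2 .$$
It follows that $E_N=O(\sqrt N)$ and that $\sum_{k<N}s_k(f_k-f_*)$ is bounded above.

Since $s_k\ge\sigma$, the first fact and (2.3) give $\sum_{k<N}\|h_k-w\|^2=O(\sqrt N)$. Hence $\frac1N\sum_{k<N}\|h_k-w\|\to0$. By Lemma 2.1, for each $\varepsilon>0$,
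$$\sum_{k<N}s_k|f_k-f_*|\le\sum_{k<N}s_k(f_k-f_*)+2\varepsilon S_N+2ME_N .$$
Dividing by $N$, and letting first $N\to\infty$ and then $\varepsilon\to0$, completes the proof. □

**Example 3.3** At the critical ratio, convergence in the mean cannot in general be strengthened to primal convergence. Let
$$K=\{-1\}\cup[0,1],\qquad h(x)=(1-x^2,2x),\qquad f(x)=-\sqrt{\max\{x,0\}} .$$
Then $\|h(x)\|=1+x^2$, $P_*=\{0\}$ and $\gamma_*=1$. With $s_k=\gamma_k=1$ and $(y_0,c_0)=0$,
$$L(x,y_k,c_k)=2k+f(x)+4a_kx+2b_kx^2,\qquad a_k=\sum_{j<k}x_j,\quad b_k=\sum_{j<k}x_j^2 .$$
Suppose that $x_k\to0$, so that $x_k\ge0$ eventually. If $\{a_k\}$ were bounded, $(a_k,b_k)$ would converge to some $(a,b)$. Then $0$ would minimize $-\sqrt x+4ax+2bx^2$ on $[0,1]$, which is false.

So $a_k\to\infty$ and $b_k=o(a_k)$. It follows that $L(-1,y_k,c_k)-2k\to-\infty$, while $L(x_k,y_k,c_k)-2k\ge-1$ for large $k$. This contradiction shows that $\{x_k\}$ has an accumulation point outside $P_*$.

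## 4 Algorithm 2

Theorem 3.3 describes a limitation of the multiplier update. For instance, $\gamma_*=\infty$ whenever $Z$ has two points of least norm. For safeguarded augmented Lagrangian methods, a known remedy is to reset the multiplier when infeasibility is suspected; see [2, Chapter 5] and [3, 10]. We adapt this idea, using a test on the dual value.

Fix real numbers $M_k\to\infty$ with $M_k/k\to0$. Steps 0 and 1 are those of Algorithm 1.

**Step 2 (Dual update with reset).** Select $s_k$ and $\gamma_k$, and compute $c_{k+1}$, as in Algorithm 1. Put
$$y_{k+1}=\begin{cases}y_k-s_kh(x_k)&\text{if }q_k\le M_k,\\0&\text{if }q_k>M_k.\end{cases}$$
Increase $k$ by one and return to Step 1.

**Theorem 4.1** *Let $\gamma:=\inf\gamma_k>1$. For all data $K,f,h$ as in Section 2, Algorithm 2 terminates at a solution or generates a minimizing sequence. If $\delta=0$, only finitely many resets occur, and infinite runs satisfy the conclusions of Theorems* 3.1 *and* 3.2(i). *If $\delta>0$, then $\|h(x_k)\|-\delta=o(1/k)$.*

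*Proof.* Termination is treated as for Algorithm 1. If $\delta=0$, then $q_k\le f_*\le M_k$ for large $k$. From that index on, the iterates form a run of Algorithm 1 satisfying (H2).

Let $\delta>0$. Both branches of Step 2 give $\|y_{k+1}\|\le\|y_k\|+s_k\|h_k\|$. Therefore
$$c_k-\|y_k\|\ge(\gamma-1)\sigma\delta k-\|y_0\| .$$
For large $k$, it follows that $q_k\ge f_-+\delta(c_k-\|y_k\|)>M_k$. Thus eventually $y_k=0$, and comparison with a point of $P_*$ gives $f_k+c_ke_k\le f_*$. Since $c_k\ge\sigma\delta k$, we get $e_k\to0$. Lemma 2.1 then yields $f_k\to f_*$ and $c_ke_k\to0$. □

**Remark 4.1** On an infeasible problem, Algorithm 2 eventually becomes a pure penalty method, whereas Theorem 3.1 shows that above $\gamma_*$ the multipliers can be left to diverge without harm. Some cases are not decided here. For Algorithm 1 with $\gamma^-\le\gamma_*\le\gamma^+$, we have proved convergence to solutions only under (H2) and, in the mean, under the hypotheses of Proposition 3.1. All the results concern globally solved subproblems, as in [5].
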